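\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Comment}
\newcommand{\RR}{\mathbb R}
\newcommand{\En}{\mathbb E_n}
\newcommand{\UU}{\mathcal U}
\newcommand{\FF}{\mathcal F}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[A Hungarian construction for quantile regression]{A Hungarian Construction for Quantile Regression Processes with Series or Many Regressors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We couple the standardized quantile regression coefficient process with an $m$-dimensional Brownian bridge, with Euclidean error $O(\sqrt{m\lambda}\log^3 n)$. Here $m$ is the number of regressors and $\lambda$ is the maximal leverage. The design may be any matrix of full rank. We assume independent outcomes, linear conditional quantiles, and conditional densities that are comparable across observations and satisfy the Cs\"org\H{o}--R\'ev\'esz condition. The bound is uniform over all quantile indices at distance at least $C\sqrt m\lambda\log^3n$ from $0$ and $1$, and it extends to series models at the cost of an approximation term.

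In the series framework of Belloni, Chernozhukov, Chetverikov and Fern\'andez-Val, with regressors bounded in norm by $\zeta_m$ and under their condition on the approximation error, this weakens the requirement for a Gaussian coupling from $m^7\zeta_m^6\ll n$ to $m\zeta_m^2\ll n$. We also weaken the requirement for their pivotal (Bahadur) coupling to $m^2\zeta_m^2\ll n$. Up to logarithms, both conditions are necessary in the worst case. Thus the process stays Gaussian in dimensions where its linear representation can fail. As an application, we validate uniform confidence bands under the weaker growth condition.
\end{abstract}

\maketitle

\section{Introduction}

A quantile regression (QR) study reports a family of fits $x\mapsto Z(x)'\hat\beta(u)$, one for each quantile index $u$. Its conclusions, such as whether light and heavy consumers respond differently to prices, concern the family as a whole. When the number $m$ of regressors grows with the sample size $n$, the process $u\mapsto\sqrt n(\hat\beta(u)-\beta(u))$ has no limit on which to base such conclusions. Belloni, Chernozhukov, Chetverikov and Fern\'andez-Val \cite{BCCF}, henceforth BCCF, therefore use couplings: tractable processes that are uniformly close to this one in Euclidean norm.

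They construct two. The pivotal coupling is the linear Bahadur representation. Writing $\zeta_m=\sup_x\|Z(x)\|$, it requires $m^3\zeta_m^2=o(n^{1-\varepsilon})$. The Gaussian coupling is derived from the pivotal one and requires $m^7\zeta_m^6=o(n^{1-\varepsilon})$. BCCF leave open whether the latter condition is necessary (their Comment 6). They also suggest that the Gaussian coupling may be the less accurate of the two, because it involves a second approximation (their Comment 8).

In this paper we determine the growth condition for each coupling, and find that the Gaussian one is the weaker. Our main result is a finite-sample bound for an arbitrary fixed design. It couples the standardized coefficient process with an $m$-dimensional Brownian bridge, with error of order
\[
\sqrt{m\lambda}\,\log^3n,\qquad \lambda=\text{maximal leverage}.
\]
The regressors need not be locally supported, sub-Gaussian or continuously distributed, and the bound extends far into the tails. Its consequences for the BCCF framework, ignoring factors $n^\varepsilon$ and logarithms, are as follows.
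\begin{center}
\begin{tabular}{lccc}
\hline
Coupling & BCCF & Sharp condition & Change when $\zeta_m^2\asymp m$\\
\hline
Gaussian & $m^7\zeta_m^6\ll n$ & $m\zeta_m^2\ll n$ & $m\ll n^{1/10}$ to $m\ll n^{1/2}$\\
Pivotal & $m^3\zeta_m^2\ll n$ & $m^2\zeta_m^2\ll n$ & $m\ll n^{1/4}$ to $m\ll n^{1/3}$\\
\hline
\end{tabular}
\end{center}

The second row shows that the first cannot be reached by finding a better coupling for the linear term. Our proof does not use that term. We split the sample by an auxiliary median regression, split each half again, and continue. Given the previous splits, the ranks of the observations that remain in each part are exactly independent and uniform. We show that the coefficients of each split are close to a Gaussian vector, even when the part has only a polylogarithmic number of observations per regressor. These Gaussian vectors define the Brownian bridge. A convexity argument then places the actual QR estimator next to it. The actual fitted curves are allowed to cross.

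The dyadic scheme goes back to Koml\'os, Major and Tusn\'ady \cite{KMT}. For sample quantiles, Cs\"org\H{o} and R\'ev\'esz \cite{CR} obtained the error $n^{-1/2}\log n$, well below the Bahadur--Kiefer order $n^{-1/4}$. Our theorem is the regression counterpart of theirs, with two more logarithms. The closest earlier work is Portnoy \cite{Portnoy}, who gave a nearly root-$n$ Hungarian construction for regression quantiles interpolated on a dyadic grid. He assumes fixed $m$, a compact range of quantiles, and bounded regressors that satisfy a Cram\'er-type condition. From his paper we take the idea of combining a dyadic scheme with the Koenker--Bassett \cite{KB} density formula, the Cauchy--Binet identity and a small perturbation of the gradient.

With growing $m$, Welsh \cite{Welsh} and He and Shao \cite{HS} proved normality at one quantile when $m^3\ll n$. He, Pan, Tan and Zhou \cite{HPTZ} reached $m^{8/3}\ll n$ for a smoothed estimator. Galvao, Gu and Volgushev \cite{GGV} came close to $m^2\ll n$ for the common coefficients in panel data. For processes, Chao, Volgushev and Cheng \cite{CVC} studied weak convergence of linear functionals. Cattaneo, Feng and Shigida \cite{CFS} obtained sup-norm couplings for locally supported bases when $m^3\ll n$. The BCCF condition $m^3\zeta_m^2\ll n$ remains in use for general designs; see Jacobson, Ham and Sherwood \cite{JHS}. Up to logarithms, our rate for the whole nonlinear process equals the optimal rate for a single sum of bounded independent vectors \cite{Zhai,EMZ}.

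\textbf{Plan of the paper.} Section 2 gives the framework, Section 3 the couplings and lower bounds, and Section 4 the confidence bands. Appendices A--D prove the main theorem, and Appendix E proves the others.

\textbf{Notation.} We write $L=\log n$ and $\bar u=u(1-u)$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $S^{m-1}$ is the unit sphere, and $\En$ is the sample average. The relation $a_n\lesssim_Pb_n$ means $a_n=O_P(b_n)$. A standard Brownian bridge in $\RR^m$ has independent coordinates. The probability space is enlarged when needed.

\section{Quantile Regression Framework}

\subsection{Model and Estimator}
Let $Z_1,\dots,Z_n\in\RR^m$ be nonrandom, with $\hat\Sigma=\En[Z_iZ_i']$ invertible. Let $Y_i=Q_i(U_i)$, where $Q_i$ is the quantile function of a continuous distribution function $F_i$, and the $U_i$ are independent and uniform on $(0,1)$. The QR estimator $\hat\beta(u)$ is any minimizer over $\beta$ of
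\[
\En\big[(u-1\{Y_i<Z_i'\beta\})(Y_i-Z_i'\beta)\big].
\]
The normalized regressors and the maximal leverage are
\[
z_i=(n\hat\Sigma)^{-1/2}Z_i,\qquad \lambda=\max_i\|z_i\|^2 .
\]
Thus $\sum_iz_iz_i'=I_m$ and $\lambda\ge m/n$.

The target is a nonrandom function $\beta(\cdot)$ on a set $\UU\subset(0,1)$. We measure its approximation error by
\[
r_i(u)=F_i(Z_i'\beta(u))-u,\qquad
\eta=\sup_{u\in\UU}\max_i|r_i(u)|,\qquad
\nu=\sup_{u\in\UU}\Big\|\sum_iz_ir_i(u)\Big\|.
\]
In the many regressors model, $Q_i(u)=Z_i'\beta(u)$, and so $\eta=\nu=0$.

\subsection{Main Regularity Conditions}\leavevmode

\noindent\textbf{Condition H.} \emph{There are $K\ge1$ and an interval $\mathcal V\subset(0,1)$ such that:}
\begin{itemize}
\item[H.1] \emph{Each $Q_i$ has a positive continuous derivative on $\mathcal V$. The densities $f_i(u)=1/Q_i'(u)$ satisfy $f_i(u)\le Kf_j(u)$ for all $i,j$ and $u\in\mathcal V$.}
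\item[H.2] \emph{For $u<v$ in $\mathcal V$, $|\log f_i(u)-\log f_i(v)|\le K\int_u^v dt/\{t(1-t)\}$.}
\item[H.3] \emph{For $u,v\in\UU$, $[u-\bar u/K,u+\bar u/K]\subset\mathcal V$ and $|r_i(u)-r_i(v)|\le n|u-v|$.}
\end{itemize}

Condition H.2 is the tail condition of \cite{CR}. Condition H holds with $\UU=\mathcal V=(0,1)$ in linear location-scale models with comparable scales and, for example, normal, logistic, Student or Pareto errors. We set $J_n(u)=\En[f_i(u)Z_iZ_i']$.

In the random design framework of BCCF, $Y=Q(U,X)$ with $U$ uniform and independent of $X$, the regressors are $Z_i=Z(X_i)$, and $\UU$ is a fixed compact subset of $(0,1)$. The target $\beta(u)$ solves the population QR problem. Their assumptions are the following, with bounds uniform in $x$ and $n$. We make explicit that the conditional support is an interval.

\noindent\textbf{Condition S.}
\begin{itemize}
\item[S.1] \emph{The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d.}
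\item[S.2] \emph{The support of $Y$ given $X=x$ is an interval, on which $f_{Y|X}(\cdot|x)$ is bounded and has a bounded continuous derivative. For $u$ in the convex hull of $\UU$, $f_{Y|X}(Q(u,x)|x)$ is bounded away from zero.}
\item[S.3] \emph{The matrix $E[Z_iZ_i']$ and its inverse have bounded norms.}
\item[S.4] \emph{$\sup_{x,u\in\UU}|Q(u,x)-Z(x)'\beta(u)|=O(m^{-\kappa})$, where $m^{-\kappa}$ is read as $0$ in the many regressors model.}
\end{itemize}
In this framework $J(u)=E[f_{Y|X}(Q(u,X_i)|X_i)Z_iZ_i']$.

\section{Couplings for the Coefficient Process}

\subsection{Gaussian Coupling for an Arbitrary Design}

\begin{theorem}[Hungarian Construction]\label{thm:main}
Suppose that Condition H holds and $n\ge3$. Put
\[
\rho_n=\sqrt{m(\lambda+\eta)}\,\log^3n+\nu .
\]
For every $A>0$ there are a constant $C_*$, depending only on $K$ and $A$, and a standard Brownian bridge $B$ in $\RR^m$ with the following property. With probability at least $1-n^{-A}$,
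\[
\big\|\hat\Sigma^{-1/2}J_n(u)\sqrt n\,(\hat\beta(u)-\beta(u))-B(u)\big\|\le C_*\rho_n
\]
for all $u\in\UU$ with $u(1-u)\ge C_*(\sqrt\lambda\,\rho_n+\eta)$ and for every minimizer $\hat\beta(u)$.
\end{theorem}

Dividing by the standard deviation of $B(u)$ gives a joint approximation for central and tail quantiles.

\begin{corollary}[Central and Intermediate Quantiles]\label{cor:tail}
Consider the many regressors model under Condition H, with $\UU=\mathcal V=(0,1)$ and $K$ fixed. If $u_n\le1/2$ and $m\lambda\log^6n=o(u_n)$, then
\[
\sup_{u_n\le u\le1-u_n}\frac{\|\hat\Sigma^{-1/2}J_n(u)\sqrt n(\hat\beta(u)-\beta(u))-B(u)\|}{\sqrt{u(1-u)}}\to_P0 .
\]
\end{corollary}

\begin{remark}[Range of quantiles]
For a balanced design, $\lambda\asymp m/n$, the corollary needs $nu_n\gg m^2\log^6n$ expected observations in each tail. For fixed $m$, normal limits at intermediate quantiles are due to Chernozhukov \cite{C05}. Corollary \ref{cor:tail} covers all these orders of $u$ at once and lets $m$ grow.\qed
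\end{remark}

\subsection{Gaussian and Pivotal Couplings in the Series Framework}

\begin{theorem}[Gaussian Coupling]\label{thm:series}
Suppose that Condition S holds, $m\zeta_m^2\log^6n=o(n)$ and $m^{1-\kappa}\log^6n=o(1)$. There is a standard Brownian bridge $B$, independent of $(X_i)_{i\le n}$, such that $G=\hat\Sigma^{1/2}B$ satisfies
\[
\sup_{u\in\UU}\big\|\sqrt n(\hat\beta(u)-\beta(u))-J^{-1}(u)G(u)\big\|
\lesssim_P\Big(\frac{m\zeta_m^2}n+m^{1-\kappa}\Big)^{1/2}\log^3n .
\]
\end{theorem}

Given the regressors, $G$ has the same law as the process in Theorem 5 of BCCF. Their conclusion therefore holds with $m\zeta_m^2=o(n^{1-\varepsilon})$ in place of $m^7\zeta_m^6=o(n^{1-\varepsilon})$.

The pivotal process is $\mathbb U(u)=n^{-1/2}\sum_iZ_i(u-1\{U_i\le u\})$.

\begin{theorem}[Pivotal Coupling]\label{thm:pivotal}
Suppose that the conditions of Theorem \ref{thm:series} hold and $m^2\zeta_m^2\log^3n=o(n)$. Then
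\[
\sup_{u\in\UU}\big\|\sqrt n(\hat\beta(u)-\beta(u))-J^{-1}(u)\mathbb U(u)\big\|
\lesssim_P\Big(\frac{m^2\zeta_m^2\log^3n}n\Big)^{1/4}+\sqrt{m^{1-\kappa}\log n}.
\]
\end{theorem}

\subsection{Necessity of the Growth Conditions}

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $m\to\infty$ and $m\le\zeta_m^2=o(n)$. There are a constant $c>0$ and a many regressors model satisfying Condition S, with these values of $m$ and $\zeta_m$ and with $\UU=[1/4,3/4]$, in which, with probability tending to one,
\begin{align*}
\inf_{g\text{ continuous}}\ \sup_{u\in\UU}\|\sqrt n(\hat\beta(u)-\beta(u))-g(u)\|&\ge c\,(m\zeta_m^2/n)^{1/2},\\
\|\sqrt n(\hat\beta(\tfrac12)-\beta(\tfrac12))-J^{-1}(\tfrac12)\mathbb U(\tfrac12)\|&\ge c\,(m^2\zeta_m^2/n)^{1/4}.
\end{align*}
\end{theorem}

\begin{remark}[Comparison of the two couplings]
Take $\zeta_m^2=m\asymp n^a$ with $1/3<a<1/2$ in this model. The coefficient process is then within $o_P(1)$ of a Gaussian process, while its distance from its own linear representation diverges.\qed
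\end{remark}

\begin{remark}[Scope of the lower bounds]
Theorem \ref{thm:lower} concerns the worst design and the whole coefficient vector. Particular functionals may be approximately normal for larger $m$. We do not claim that the powers of $\log n$ or the approximation terms in the upper bounds are optimal.\qed
\end{remark}

\section{Uniform Confidence Bands for Linear Functionals}

Let $\theta(u,w)$ be a linear functional of the conditional quantile function, such as a derivative or an average derivative. It is indexed by $(u,w)\in\mathcal I$, with $u\in\UU$, and estimated by $\ell(w)'\hat\beta(u)$. We use the following part of Condition U of BCCF.

\noindent\textbf{Condition U.} \emph{The set $\mathcal I$ has fixed dimension and bounded diameter. The map $\ell/\|\ell\|$ has Lipschitz constant $n^{O(1)}$. For some $\varepsilon>0$, $\sup_{\mathcal I}\sqrt n|\theta(u,w)-\ell(w)'\beta(u)|/\|\ell(w)\|=o(n^{-\varepsilon})$.}

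On a $1/n$-net of $\UU$ with at most $n$ points, let $\hat J$ be Powell's estimator
\[
\hat J(u)=(2h)^{-1}\En[1\{|Y_i-Z_i'\hat\beta(u)|\le h\}Z_iZ_i'] .
\]
At other $u$, use the nearest point of the net. Let $\hat\sigma^2(u,w)=\bar u\,\ell(w)'\hat J^{-1}(u)\hat\Sigma\hat J^{-1}(u)\ell(w)/n$. The Gaussian method of BCCF draws a Brownian bridge $B^*$ independent of the data and takes $k^*$ to be the conditional $(1-\alpha)$-quantile of
\[
\sup_{\mathcal I}|\ell(w)'\hat J^{-1}(u)\hat\Sigma^{1/2}B^*(u)|/\{\sqrt n\,\hat\sigma(u,w)\}.
\]

\begin{theorem}[Uniform Confidence Bands]\label{thm:bands}
Suppose that Conditions S and U hold. Suppose also that $h=o(n^{-\varepsilon})$, $m\zeta_m^2=o(n^{1-\varepsilon}h)$ and $m^{1-\kappa}=o(n^{-\varepsilon})$ for some $\varepsilon>0$. Then
\[
P\big(|\ell(w)'\hat\beta(u)-\theta(u,w)|\le k^*\hat\sigma(u,w)\text{ for all }(u,w)\in\mathcal I\big)\to1-\alpha .
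\]
\end{theorem}

A suitable bandwidth exists whenever $m\zeta_m^2=O(n^{1-\varepsilon'})$ for some $\varepsilon'>0$. The corresponding result of BCCF (their Theorem 15) requires $m^3\zeta_m^2=o(n^{1-\varepsilon})$. We make no claim about their other three resampling methods in this range.

\appendix

\section{Conventions and Tools}

In Appendices A--D, the positive constants $c$ and $C$ depend only on $K$ and $A$. Put $\delta=n^{-A-10}$. An estimate holds \emph{with high probability} (w.h.p.) if each instance of it fails with probability at most $C\delta$. We use $O(n^5)$ instances in all. Theorem \ref{thm:main} is empty unless $\lambda L^3+\eta\le1/C_*$. Since $C_*$ is chosen last, we may assume that $\lambda L^3+\eta$ is small and $n$ is large.

Let $\Gamma$ be the standard Gaussian measure on $\RR^m$, let $\phi$ be its density, and let $\phi_\sigma$ be the $N(0,\sigma^2I_m)$ density. For a set $\mathcal B$, let $\mathcal B^r$ be its closed $r$-neighborhood. We use three known results.
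\begin{itemize}
\item \emph{Brascamp--Lieb inequality} in Ball's form \cite{Ball}. If $\sum_i\mu_ie_ie_i'=I_m$ with unit vectors $e_i$ and $\mu_i>0$, then $\int\prod_ig_i(e_i't)^{\mu_i}dt\le\prod_i(\int g_i)^{\mu_i}$ for integrable $g_i\ge0$.
\item \emph{Gaussian isoperimetry} \cite{LT}. We have $\Gamma(\mathcal B^r)\ge\Phi(\Phi^{-1}(\Gamma(\mathcal B))+r)$, where $\Phi$ is the standard normal distribution function.
\item \emph{Strassen's theorem}. If $P(\hat\theta\in\mathcal B)\le\Gamma(\mathcal B^r)+\delta$ for all closed $\mathcal B$, there is $\gamma\sim\Gamma$ with $P(\|\hat\theta-\gamma\|>r)\le\delta$. It can be taken to be a function of $\hat\theta$ and an independent uniform variable. The same holds conditionally on a countably generated $\sigma$-field \cite{MP}.
\end{itemize}

\begin{lemma}[Nets and Deviations]\label{lem:tools}
Let $y_i\in\RR^m$ be at most $n$ vectors with $\|y_i\|^2\le\mu\le1$, and let $m\le n$.

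(a) For $n^{-2}\le t\le1$ there is $\mathcal N_t\subset S^{m-1}$ with $\log|\mathcal N_t|\le CL\min(\mu/t^2,m)$ such that every $v\in S^{m-1}$ has some $\tilde v\in\mathcal N_t$ with $\max_i|y_i'(v-\tilde v)|\le t$.

(b) Let $\chi_i\in[-1,1]$ be independent, and put $\chi_i^\circ=\chi_i-E\chi_i$. Then w.h.p.
\begin{gather*}
\Big\|\sum_i\chi_i^\circ y_i\Big\|\vee\sup_{v\in S^{m-1}}\sum_i\chi_i^\circ|y_i'v|\le C\Big(L\sum_i\|y_i\|^2\Big)^{1/2},\\
\Big\|\sum_i\chi_i^\circ y_iy_i'\Big\|\le C\Big(\mu L\Big\|\sum_iy_iy_i'\Big\|\Big)^{1/2}+C\mu L .
\end{gather*}
\end{lemma}

\begin{proof}
The dual Sudakov inequality \cite{PT,LT} bounds the logarithm of the covering number in (a) by $Ct^{-2}(E\max_i|y_i'\gamma|)^2\le C\mu L/t^2$, where $\gamma\sim\Gamma$. A Euclidean net gives the bound $m\log(3/t)$.

In (b), each of the first two quantities has mean at most $2(\sum_i\|y_i\|^2)^{1/2}$, by symmetrization and contraction. Each changes by at most $2\|y_i\|$ when $\chi_i$ changes, so the bounded differences inequality applies. The last bound is the matrix Bernstein inequality \cite{Tropp}.
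\end{proof}

For a set $E$ of indices, write
\[
\Lambda_y(E)=\sup_{v\in S^{m-1}}\sum_{i\in E}|y_i'v| .
\]
This bounds $\|\sum_{i\in E}s_iy_i\|$ for all coefficients $|s_i|\le1$.

\section{One Splitting Step}

Fix a constant $C_0\ge1$. Let $y_i$, $i\in S$, be at most $n$ vectors with $\sum_iy_iy_i'=I_m$ and $\|y_i\|^2\le\mu$, so that $\mu\ge m/n$. Consider affine functions and truncation levels
\[
x_i(b)=x_i(0)+c_iy_i'b,\qquad 0<c_i\le C_0c_j,\qquad 0\le\epsilon_i\le\epsilon:=C_0\sqrt{\mu L}.
\]
Let $[x]_i$ be the point of $[-\epsilon_i,\epsilon_i]$ nearest to $x$. Let $\xi_i$ be independent and uniform on $[-1,1]$, let $g\sim\Gamma$ be independent of them, and put $\sigma^2=2\mu L$. Define
\[
\psi_i(x)=\sgn([x]_i-\xi_i)+x-[x]_i .
\]
This function is nondecreasing and has mean exactly $x$. It uses $\xi_i$ only through a comparison with a point of $[-\epsilon_i,\epsilon_i]$.

Let $\Psi_i$ be a primitive of $\psi_i$, and let $\hat b$ minimize the convex function
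\begin{equation}\label{eq:obj}
\sum_i\Psi_i(x_i(b))/c_i-\sigma g'b .
\end{equation}
The function grows quadratically, so $\hat b$ exists. It is almost surely unique, because a finite convex conjugate is differentiable almost everywhere. Put
\[
\hat x_i=x_i(\hat b),\qquad \hat\theta=\sum_iy_i\hat x_i,\qquad D=\{i:\xi_i=[\hat x_i]_i\}.
\]
The first-order condition is
\begin{equation}\label{eq:foc}
\sum_iy_i(s_i+\hat x_i-[\hat x_i]_i)=\sigma g,
\end{equation}
where $s_i=\sgn([\hat x_i]_i-\xi_i)$ for $i\notin D$ and $s_i\in[-1,1]$ for $i\in D$.

\begin{lemma}[Splitting]\label{lem:split}
There are $c_0,C>0$, depending only on $C_0$ and $A$, such that the following hold when $\mu L^2\le c_0$.

(a) Given $g$, $\hat b$, $D$ and $(s_i)_{i\notin D}$, the variables $\xi_i$, $i\notin D$, are independent. Each is uniform on its side of $[\hat x_i]_i$ in $[-1,1]$.

(b) There is $\gamma\sim\Gamma$, a function of $\hat\theta$ and an independent uniform variable, such that $\|\hat\theta-\gamma\|\le CL\sqrt{m\mu}$ w.h.p.

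(c) $\Lambda_y(D)\le CL\sqrt{m\mu}$ w.h.p.
\end{lemma}

Part (a) is an instance of the Markov property of stopping sets \cite{Zuyev}. Step 2 below adapts the Koenker--Bassett density formula. The use of the Brascamp--Lieb inequality on a Fourier integral in Step 3 is borrowed from Ball's work on sections of the cube \cite{Ball}.

\begin{proof}
\textbf{Step 1} (Part (a)). Fix a set $E$ and signs $(s_i)_{i\notin E}$. Modify \eqref{eq:obj} by replacing $\sgn([x]_i-\xi_i)$ with the constant $s_i$ for $i\notin E$. The modified function is convex and depends only on $(g,\xi_E)$. Near any $b$ with $s_i([x_i(b)]_i-\xi_i)>0$ for all $i\notin E$, it differs from \eqref{eq:obj} by a constant.

Hence \eqref{eq:obj} has a unique minimizer with pattern $(E,s)$ if and only if two events occur. First, the modified function has a unique minimizer $b$, and $[x_i(b)]_i=\xi_i$ on $E$. Second, $s_i([x_i(b)]_i-\xi_i)>0$ for all $i\notin E$. The first event and $b$ depend only on $(g,\xi_E)$. Given these, the second is a product event. This proves (a).

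\textbf{Step 2} (Density of $\hat\theta$). Let $M=\sum_ic_iy_iy_i'$. The map $b\mapsto\theta=\sum_iy_ix_i(b)$ is affine with Jacobian $\det M$. We identify $b$ with $\theta$ and write $x_i=x_i(b)$. Let $Y_T$ be the matrix with rows $y_i'$, $i\in T$. By the Cauchy--Binet identity,
\[
\pi(T)=\det(Y_T)^2\prod_{i\in T}c_i\Big/\det M,\qquad |T|=m,
\]
is a probability distribution.

Given $T$ and $\theta$, let $T_\theta=\{i\in T:|x_i|<\epsilon_i\}$, and define independent variables
\[
\chi_i=\xi_i-x_i\quad(i\in T_\theta),\qquad \chi_i=\sgn([x_i]_i-\xi_i)-[x_i]_i\quad(i\notin T_\theta).
\]
Put $q_T(\theta)=E\phi_\sigma(\theta+\sum_iy_i\chi_i)$. We claim that
\begin{equation}\label{eq:density}
P(\hat\theta\in\mathcal B,\ D=E)=\sum_T\pi(T)\int_{\mathcal B}1\{T_\theta=E\}\,q_T(\theta)\,d\theta .
\end{equation}

Almost surely no $\xi_i$ equals $\pm\epsilon_i$. Fix $\xi_i$ for $i\notin E$, and consider the piecewise affine map
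\[
(b,s_E)\mapsto\Big((x_i(b))_{i\in E},\ \sum_{i\in E}s_iy_i+\sum_{i\notin E}y_i\psi_i(x_i(b))\Big).
\]
Its domain is given by $s_E\in[-1,1]^E$, $|x_i|<\epsilon_i$ on $E$, and $[x_i]_i\ne\xi_i$ off $E$. By \eqref{eq:foc}, the preimages of $(\xi_E,\sigma g)$ correspond to minimizers with $D=E$.

Let $M_b=\sum_{|x_i|>\epsilon_i}c_iy_iy_i'$ and $C_E=\operatorname{diag}(c_i)_{i\in E}$. For almost every $b$, the absolute Jacobian is
\[
\Big|\det\begin{pmatrix}C_EY_E&0\\ M_b&Y_E'\end{pmatrix}\Big|
=\lim_{t\to\infty}t^{-|E|}\det(M_b+tY_E'C_EY_E)
=\det M\sum_{T:\,T_\theta=E}\pi(T).
\]
For the first equality, replace the zero block by $-t^{-1}I$ and take a Schur complement. The second is Cauchy--Binet.

If the $y_i$, $i\in E$, are linearly dependent, the Jacobian vanishes and both sides of \eqref{eq:density} are zero. Otherwise almost every point has at most one preimage, since $\hat b$ is almost surely unique. The density of $(\xi_E,\sigma g)$ is $2^{-|E|}\phi_\sigma$. Changing variables and averaging over the remaining $\xi_i$ gives \eqref{eq:density}.

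\textbf{Step 3} (Global upper bound). Let $\mathsf m_i(z)=Ee^{z\chi_i}$ and $\omega=-\theta+\mathrm it$. Fourier inversion for $\phi_\sigma$, on a shifted contour, gives
\begin{equation}\label{eq:fourier}
q_T(\theta)=(2\pi)^{-m}\int_{\RR^m}e^{\omega'\theta+\sigma^2\omega'\omega/2}\prod_i\mathsf m_i(y_i'\omega)\,dt .
\end{equation}
Let $\bar q_T(\theta)$ be the same expression with the integrand replaced by its modulus.

Put $\theta_i=y_i'\theta$ and $\Omega(\theta)=\max_{|T|=m}\sum_{i\in T}|\theta_i|$. Each $\chi_i$ ranges over an interval of length $2$. Its mean is zero off $T_\theta$, and at most $\epsilon$ in absolute value on $T_\theta$. By Hoeffding's lemma,
\[
\prod_i\mathsf m_i(-\theta_i)\le\exp\{\|\theta\|^2/2+\epsilon\Omega(\theta)\}.
\]
Let $\varphi_i(r)=\mathsf m_i(-\theta_i+\mathrm ir)/\mathsf m_i(-\theta_i)$, which is the characteristic function of the tilted law of $\chi_i$. Discard the indices with $y_i=0$, and put $\mu_i=\|y_i\|^2$, so that $\sum_i\mu_i=m$. The Brascamp--Lieb inequality gives
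\[
\int e^{-\sigma^2\|t\|^2/2}\prod_i|\varphi_i(y_i't)|\,dt\le(2\pi)^{m/2}\prod_i\mathsf I_i^{\mu_i},
\qquad
\mathsf I_i=\int|\varphi_i(\sqrt{\mu_i}\,r)|^{1/\mu_i}e^{-\sigma^2r^2/2}\frac{dr}{\sqrt{2\pi}} .
\]
In all cases $\mathsf I_i\le1/\sigma\le e^L$.

Suppose that $i\notin T$ and $|\theta_i|\le1$. The tilted sign has variance
\[
v_i=\cosh^{-2}(\operatorname{artanh}[x_i]_i-\theta_i)\ge e^{-C(\epsilon^2+\theta_i^2)},
\]
and $|\varphi_i(r)|^2=1-v_i\sin^2r$. On $|r|\le\pi/(2\sqrt{\mu_i})$, bound the integrand of $\mathsf I_i$ by $\exp\{-v_i\sin^2(\sqrt{\mu_i}r)/(2\mu_i)\}$. Since $\sin^2x\ge\max(x^2-x^4/3,\,4x^2/\pi^2)$ for $|x|\le\pi/2$, this range contributes at most $v_i^{-1/2}+C\mu$. The remaining range contributes at most $\sigma^{-1}e^{-\pi^2\sigma^2/(8\mu)}\le1/n\le\mu$. Hence $\log\mathsf I_i\le C(\mu L+\theta_i^2)$.

For $|\theta_i|>1$ use $\log\mathsf I_i\le L\theta_i^2$, and for $i\in T$ use $\log\mathsf I_i\le L$. Since $\sum_i\theta_i^2=\|\theta\|^2$, we obtain
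\begin{equation}\label{eq:upper}
q_T(\theta)\le\bar q_T(\theta)\le\phi(\theta)R(\theta),\qquad
R(\theta)=\exp\{C\mu L(m+\|\theta\|^2)+\epsilon\Omega(\theta)\}.
\end{equation}
The function $\Omega$ is $\sqrt m$-Lipschitz and has Gaussian mean at most $Cm\sqrt{\mu L}$. Also $\mu L$ is small. Gaussian concentration and the moment generating function of $\chi^2_m$ therefore give $\int R^2d\Gamma\le e^{Cm\mu L}$. By \eqref{eq:density} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:dom}
P(\hat\theta\in\mathcal B)\le e^{Cm\mu L}\,\Gamma(\mathcal B)^{1/2},\qquad
P(\Lambda_y(D)>x)\le e^{Cm\mu L}\,\pi\{T:\Lambda_y(T)>x\}.
\end{equation}

\textbf{Step 4} (Part (b)). Put $\alpha=\mu L(m+L)$, and let $c_1$ be a small constant chosen below. We take $c_0\le c_1/2$.

Suppose first that $\alpha>c_1$, so that $m\mu L\ge c_1/2$. If $P(\hat\theta\in\mathcal B)>\delta$, then \eqref{eq:dom} gives $\Gamma(\mathcal B)\ge\delta^2e^{-Cm\mu L}$. By isoperimetry, $\Gamma(\mathcal B^r)\ge1-\delta$ for $r=C\sqrt{m\mu L+L}\le CL\sqrt{m\mu}$. Strassen's theorem gives (b).

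Now suppose that $\alpha\le c_1$. Let
\[
\mathcal K=\{t:\ \max_i|y_i't|\le C\sqrt{\mu L},\ \|t\|^2\le C(m+L)\},
\]
with $C$ so large that $\Gamma(\mathcal K^c)\le\delta^4$. By \eqref{eq:dom}, $P(\hat\theta\notin\mathcal K)\le\delta$. For $\theta,t\in\mathcal K$, the number $z=y_i'\omega$ has modulus at most $C\sqrt{\mu L}$. For $i\notin T_\theta$,
\[
\log\mathsf m_i(z)=\log\cosh z+\log(1+[x_i]_i\tanh z)-[x_i]_iz=z^2/2+O(\mu L|z|^2).
\]
For the at most $m$ indices in $T_\theta$, $\log\mathsf m_i(z)=z^2/2+O(\mu L)$. So the integrand in \eqref{eq:fourier} equals $\exp\{-\|\theta\|^2/2-\|t\|^2/2+O(\alpha)\}$.

The set $\mathcal K$ thus contributes $\phi(\theta)(1+O(\alpha))$ to both $q_T(\theta)$ and $\bar q_T(\theta)$. By \eqref{eq:upper}, $\bar q_T(\theta)\le\phi(\theta)(1+C\alpha)$ for $\theta\in\mathcal K$. Hence $\mathcal K^c$ contributes at most $C\alpha\phi(\theta)$ in modulus. It follows that the density of $\hat\theta$ is $\phi\cdot(1+O(\alpha))$ on $\mathcal K$.

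Let $p=\Gamma(\mathcal B)$. Applying the density estimate to $\mathcal B$ and to its complement gives
\[
P(\hat\theta\in\mathcal B)\le p+C\alpha\min(p,1-p)+\delta .
\]
Isoperimetry gives $\Gamma(\mathcal B^r)\ge p+cr\min(p,1-p)$ for $r\le1$. If $c_1$ is small, Strassen's theorem applies with $r=C\alpha\le1$. Since $\alpha\le\sqrt\alpha\le CL\sqrt{m\mu}$, this proves (b).

\textbf{Step 5} (Part (c)). The law $\pi$ is determinantal \cite{Lyons}: $\pi\{T\supset E\}$ is the Gram determinant of the vectors $\sqrt{c_i}M^{-1/2}y_i$, $i\in E$. By Hadamard's inequality it is at most $(C_0\mu)^{|E|}$. Expanding the product $\prod_{i\in E}(1+(e-1)1\{i\in T\})$ gives
\[
\sum_T\pi(T)e^{|T\cap E|}\le e^{C\mu|E|}.
\]
Apply this to $E=\{i:|y_i'\tilde v|\ge t/2\}$, which has at most $4/t^2$ elements. Take a union bound over $\tilde v\in\mathcal N_{t/2}$ and over powers of two $t\in[1/n,\sqrt\mu]$. For any integer $j$, outside $\pi$-probability $e^{-j}$,
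\[
\#\{i\in T:|y_i'v|\ge t\}\le C\mu L/t^2+j\qquad\text{for all }v\in S^{m-1},\ t\ge2/n .
\]
Take $j=\lceil Cm\mu L+\log(1/\delta)\rceil$, with the constant of \eqref{eq:dom}. The $(j+l)$-th largest of the numbers $|y_i'v|$, $i\in T$, is then at most $C\sqrt{\mu L/l}$. These bounds sum to $C\sqrt{m\mu L}$ over $1\le l\le m$. Any $l$ of the numbers sum to at most $\min(\sqrt l,l\sqrt\mu)$, so the $j$ largest sum to at most $C(\sqrt{m\mu L}+L\sqrt\mu)$. Now (c) follows from \eqref{eq:dom}.
\end{proof}

\section{The Dyadic Construction}

\subsection{Definition}
On $\mathcal V$ put $w_i(u)=f_i(u)/f_1(u)\in[1/K,K]$, and extend $w_i$ continuously to $(0,1)$ by constants. Define
\[
H(u)=\sum_iw_i(u)z_iz_i',\qquad a_i(u)=w_i(u)H(u)^{-1}z_i .
\]
Then $\sum_iz_ia_i(u)'=I_m$ for every $u$. By H.2, if $|u-v|\le\min(v,1-v)/2$, then
\begin{equation}\label{eq:lip}
|w_i(u)-w_i(v)|+\|H(u)-H(v)\|+\|H(u)^{-1}-H(v)^{-1}\|\le C|u-v|/\bar v .
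\end{equation}

We will construct a Brownian bridge $B$ and increasing bijections $\tau_i$ of $[0,1]$ with two properties. The maps $\tau_i$ are close to
\[
\tau_i^*(u)=u+a_i(u)'B(u),
\]
and they nearly solve the estimating equations $\sum_iz_i(1\{U_i\le\tau_i(u)\}-u)=0$.

The constant $C_1$ is fixed in the proof of Lemma \ref{lem:accuracy}, and $C_2$ is then taken large. Let $\Delta_k=2^{-k}$. Let $\Delta_*=\Delta_{k_*}$ be the smallest such number that is at least $C_2\lambda L^2+\eta$. Then $k_*\le2L$. Put
\[
\epsilon_{ik}=C_1\|z_i\|\sqrt{L/\Delta_k},\qquad \epsilon_k=C_1\sqrt{\lambda L/\Delta_k}.
\]
These grow geometrically in $k$, and $\sum_{k\le k_*}\epsilon_k\le1/4$.

A \emph{node} of level $k$ is a dyadic interval $I=[u_-,u_+]$ of length $\Delta_k$, with midpoint $u_I$. Start from $\tau_i(0)=0$, $\tau_i(1)=1$, $B(0)=B(1)=0$ and the trivial $\sigma$-field $\FF_0$. At stage $k$, the following are $\FF_k$-measurable: the values of $\tau_i$ and $B$ at multiples of $\Delta_k$, and, for the nodes of level $k$, the sets
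\[
S_I=\{i:\tau_i(u_-)<U_i<\tau_i(u_+)\}.
\]
We maintain this property:
\begin{equation}\label{eq:markov}
\text{given $\FF_k$, the $U_i$ in these sets are independent and uniform on their intervals.}
\end{equation}

Let $I$ have level $k<k_*$. For every $i\le n$, let $t_i$ and $\ell_i$ be the center and half-length of $[\tau_i(u_-),\tau_i(u_+)]$, and define
\[
o_i=\frac12\sum_{v\in\{u_-,u_+\}\cap(0,1)}(a_i(u_I)-a_i(v))'B(v),\qquad
x_i(b)=\frac{o_i+w_i(u_I)z_i'b}{\ell_i}.
\]
Let $\Sigma_I=\sum_{i\in S_I}z_iz_i'$. If $\Sigma_I\succeq\Delta_kI_m/2$, apply Lemma \ref{lem:split} conditionally on $\FF_k$, with
\[
S=S_I,\quad y_i=\Sigma_I^{-1/2}z_i,\quad \xi_i=(U_i-t_i)/\ell_i,\quad \mu=2\lambda/\Delta_k,\quad \epsilon_i=\epsilon_{ik},
\]
and with $\Sigma_I^{1/2}b$ as its parameter. This yields $\hat b_I$, $\hat\theta_I$, $D_I$ and $\gamma_I$. For all $i\le n$, set
\[
\tau_i(u_I)=t_i+\ell_i[x_i(\hat b_I)]_i,\qquad
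B(u_I)=\tfrac12\{B(u_-)+B(u_+)\}+\tfrac12\sqrt{\Delta_k}\,\gamma_I .
\]
If the condition on $\Sigma_I$ fails, set $\tau_i(u_I)=t_i$ and draw $\gamma_I\sim\Gamma$ independently. Each node uses its own auxiliary randomness. Let $\FF_{k+1}$ be generated by $\FF_k$, the $\gamma_I$, the sets at level $k+1$, and the conditioning variables of Lemma \ref{lem:split}(a). That part of the lemma preserves \eqref{eq:markov}.

Extend $\tau_i$ linearly between multiples of $\Delta_*$. A split at level $k$ multiplies lengths by a factor in $[(1-\epsilon_{ik})/2,(1+\epsilon_{ik})/2]$. Hence, on any node of level $k$,
\begin{equation}\label{eq:slope}
\{\tau_i(u_+)-\tau_i(u_-)\}/\Delta_k=1+O(\epsilon_{ik}),\qquad\text{and this ratio lies in }[1/2,2].
\end{equation}
In particular the hypotheses of Lemma \ref{lem:split} hold, with $C_0=\max(C_1,4K^2)$ and $C_2\ge2/c_0$.

Given $\FF_k$, the vectors $\gamma_I$ of level $k$ are independent standard normals. So all the $\gamma_I$ are i.i.d. Filling in the finer levels of L\'evy's construction independently makes $B$ a standard Brownian bridge.

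Finally put $V_i=\tau_i^{-1}(U_i)$. Then $S_I=\{i:u_-<V_i<u_+\}$ and $D_I=\{i:V_i=u_I\}$. Given $\FF_{k_*}$, the $V_i$ in the interiors of the nodes of level $k_*$ are independent and uniform on those nodes.

\subsection{Properties}

\begin{lemma}[Nodes Resemble Random Subsamples]\label{lem:cells}
(a) For each nonrandom $c\in[-1,1]^n$, w.h.p., every node $I$ of level $k\le k_*$ satisfies $\Delta_kI_m/2\preceq\Sigma_I\preceq2\Delta_kI_m$ and
\begin{align}
\Big\|\sum_{i\in S_I}c_iz_iz_i'-\Delta_k\sum_{i\le n}c_iz_iz_i'\Big\|&\le C\Delta_k\epsilon_k,\label{eq:matrix}\\
\Big\|\sum_{i\in S_I}c_iz_i-\Delta_k\sum_{i\le n}c_iz_i\Big\|&\le C\sqrt{mL\Delta_k}.\label{eq:vector}
\end{align}
(b) For nonrandom intervals $A_i\subset(0,1)$, possibly empty,
\[
E\exp\Big(-\sum_i1\{V_i\in A_i\}\Big)\le\exp\Big(-\frac14\sum_i|A_i|\Big).
\]
\end{lemma}

\begin{proof}
(a) Let $I_-$ and $I_+$ be the children of a node $I$ of level $k$. For $i\in S_I$,
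\begin{equation}\label{eq:sandwich}
|1\{i\in S_{I_\pm}\}-1\{\pm\xi_i>0\}|\le1\{|\xi_i|\le\epsilon_{ik}\}.
\end{equation}
Condition on $\FF_k$, and suppose that $\Sigma_I\preceq2\Delta_kI_m$. Then $\sum_{S_I}\|z_i\|^2\le2m\Delta_k$. The indicator on the right of \eqref{eq:sandwich} has mean $\epsilon_{ik}$, and
\[
\Big\|\sum_{S_I}\epsilon_{ik}z_iz_i'\Big\|\le2\Delta_k\epsilon_k,\qquad
\sup_{v\in S^{m-1}}\sum_{S_I}\epsilon_{ik}|z_i'v|\le C\sqrt{mL\Delta_k},
\]
the latter by Cauchy--Schwarz.

Apply Lemma \ref{lem:tools}(b) to $c_i1\{\pm\xi_i>0\}$ and to $1\{|\xi_i|\le\epsilon_{ik}\}$. W.h.p., the sum over $S_{I_\pm}$ differs from half the sum over $S_I$ by at most $C\Delta_k\epsilon_k$ in the matrix case, and by at most $C\sqrt{mL\Delta_k}$ in the vector case. After division by $\Delta_{k+1}$ these errors grow geometrically, so summing over ancestors gives \eqref{eq:matrix} and \eqref{eq:vector}. For large $C_2$, the case $c_i\equiv1$ maintains the bounds on $\Sigma_I$, which closes the induction.

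(b) For $I$ of level $k$, put
\[
g_i(I)=\frac{|A_i\cap I|}{2\Delta_k}\prod_{j=k}^{k_*-1}(1-\epsilon_j),\qquad
\Pi_k=\prod_{I\text{ of level }k}\ \prod_{i\in S_I}(1-g_i(I)).
\]
Since $1-e^{-1}\ge1/2$, the conditional expectation of the exponential given $\FF_{k_*}$ is at most $\Pi_{k_*}$. By \eqref{eq:sandwich}, the factor of $\Pi_{k+1}$ belonging to $i\in S_I$ is at most
\[
1-g_i(I_-)1\{\xi_i<-\epsilon_k\}-g_i(I_+)1\{\xi_i>\epsilon_k\}.
\]
This includes $i\in D_I$, whose factor is $1$. Given $\FF_k$, these bounds are independent with means $1-g_i(I)$. Hence $E\Pi_{k_*}\le\Pi_0\le\exp(-\sum_i|A_i|/4)$.
\end{proof}

Define
\[
b_I^*=\tfrac12\sqrt{\Delta_k}\,H(u_I)^{-1}\gamma_I,\qquad e_I=\hat b_I-b_I^*,\qquad
W(u)=\sum_iz_i(1\{V_i\le u\}-u).
\]
Take $e_I=0$ if $\hat b_I$ was not defined.

\begin{lemma}[Accuracy of the Construction]\label{lem:accuracy}
Let $\rho_0=L\sqrt{m\lambda}$. W.h.p., every node of level below $k_*$ satisfies $\|e_I\|+\Lambda_z(D_I)\le C\rho_0$. Moreover, for every multiple $u$ of $\Delta_*$ in $(0,1)$ and every $i$,
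\begin{equation}\label{eq:accuracy}
|\tau_i(u)-\tau_i^*(u)|\le K\sum_{I\ni u}|z_i'e_I|,\qquad \|W(u)\|\le CL\rho_0 .
\end{equation}
The sum runs over the at most $k_*$ nodes of level below $k_*$ that contain $u$ in their interior.
\end{lemma}

\begin{proof}
Fix $I$ of level $k<k_*$. By the definitions,
\begin{equation}\label{eq:second}
\ell_ix_i(b_I^*)=\tau_i^*(u_I)-\tfrac12\{\tau_i^*(u_-)+\tau_i^*(u_+)\},\qquad
2\sum_{i\le n}z_i\ell_ix_i(b_I^*)=\sqrt{\Delta_k}\,\gamma_I .
\end{equation}
The second identity uses $\sum_iz_io_i=0$.

An endpoint $v\in(0,1)$ of $I$ has $\bar v\ge\Delta_k/2$, and $B(v)\sim N(0,\bar vI_m)$. By \eqref{eq:lip}, $\ell_ix_i(b_I^*)$ is therefore centered Gaussian with standard deviation at most $C\|z_i\|\sqrt{\Delta_k}$, where $C$ depends only on $K$. Since $\ell_i\ge\Delta_k/4$, we can fix $C_1$ so that w.h.p.
\begin{equation}\label{eq:inside}
|x_i(b_I^*)|\le\epsilon_{ik}\qquad\text{for all }i\le n.
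\end{equation}

Next use the decomposition
\[
a_i(u_I)-a_i(v)=(w_i(u_I)-w_i(v))H(u_I)^{-1}z_i+w_i(v)(H(u_I)^{-1}-H(v)^{-1})z_i .
\]
With \eqref{eq:lip}, it shows that $\ell_ix_i(b_I^*)$ is a sum of at most five terms $c_iz_i'q$. In each term $c\in[-1,1]^n$ is nonrandom, and $q$ is a Gaussian vector with $\|q\|\le C\sqrt{mL\Delta_k}$ w.h.p. By \eqref{eq:slope} and \eqref{eq:matrix},
\[
\Big\|\sum_{S_I}c_iz_iz_i'/\ell_i-2\sum_{i\le n}c_iz_iz_i'\Big\|\le C\epsilon_k .
\]
Since $\epsilon_k\sqrt{mL\Delta_k}=C_1\rho_0$, the second identity in \eqref{eq:second} gives
\[
\sum_{S_I}z_ix_i(b_I^*)=\sqrt{\Delta_k}\,\gamma_I+O(\rho_0).
\]
On the other hand, Lemma \ref{lem:split}(b) and \eqref{eq:matrix} give
\[
\sum_{S_I}z_ix_i(\hat b_I)=\Sigma_I^{1/2}\hat\theta_I=\sqrt{\Delta_k}\,\gamma_I+O(\rho_0).
\]
The two left sides differ by $\{\sum_{S_I}w_i(u_I)z_iz_i'/\ell_i\}e_I$, and this matrix is at least $I_m/(2K)$. Thus $\|e_I\|\le C\rho_0$. The bound on $\Lambda_z(D_I)$ follows from Lemma \ref{lem:split}(c) and $\|\Sigma_I\|\le2\Delta_k$.

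A function that vanishes at $0$ and $1$ is bounded in norm, at a dyadic point $u$, by the sum over $I\ni u$ of the norms of its midpoint deviations. Here the midpoint deviation is the value at $u_I$ minus the average of the values at $u_\pm$. For $\tau_i-\tau_i^*$ it equals $\ell_i([x_i(\hat b_I)]_i-x_i(b_I^*))$. By \eqref{eq:inside} this is at most $K|z_i'e_I|$ in absolute value, which proves the first bound in \eqref{eq:accuracy}.

For $W$, twice the midpoint deviation is
\[
\sum_{S_{I_-}}z_i-\sum_{S_{I_+}}z_i+\sum_{V_i=u_I}z_i-\sum_{V_i=u_+}z_i .
\]
Each of the last two sums is empty or runs over a set $D_{I'}$, and so is $O(\rho_0)$. By \eqref{eq:foc}, the difference of the first two has norm at most
\[
\sigma\|\Sigma_I^{1/2}g\|+\Lambda_z(D_I)+\Big\|\sum_{S_I}z_i(\hat x_i-[\hat x_i]_i)\Big\| .
\]
The first term is $O(\rho_0)$ w.h.p. By \eqref{eq:inside}, $|\hat x_i-[\hat x_i]_i|\le C|z_i'e_I|/\Delta_k$, so the third is at most $C\|e_I\|$. Summing over levels completes the proof.
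\end{proof}

\section{Proof of Theorem \ref{thm:main}}

Let $\rho_1=L^2\sqrt{m(\lambda+\eta)}$, so that $\rho_n=L\rho_1+\nu$. Let $\rho=C_3\rho_n$. The constant $C_3$ is chosen in Step 5, and $C_*$ is chosen after it. Call $u\in\UU$ admissible if $\bar u\ge C_*(\sqrt\lambda\rho_n+\eta)$. For such $u$, the numbers $\Delta_*$, $\lambda L$ and $\sqrt\lambda\rho$ are as small a fraction of $\bar u$ as we wish.

\textbf{Step 1} (Reduction to three bounds). For admissible $u$, let $u_0$ be the multiple of $\Delta_*$ in $(u-3\Delta_*,u-2\Delta_*]$. Divide the admissible indices into $O(n^3)$ classes, each of diameter at most $n^{-3}$ and with a common $u_0$. Choose $u'$ in each class and put $p_i=u'+r_i(u')$. These numbers are nonrandom. By H.3, for every $u$ in the class,
\[
u_0<p_i<u_0+4\Delta_*,\qquad |p_i-u-r_i(u)|\le2n^{-2}.
\]
All events used below depend only on the class.

Use the parameter $b=f_1(u)(n\hat\Sigma)^{1/2}(\beta-\beta(u))$, and let $\hat b(u)$ correspond to $\hat\beta(u)$. The vector to be compared with $B(u)$ is then $H(u)\hat b(u)$. Define $\tilde F_i(y)=F_i(Z_i'\beta(u)+y/f_1(u))$. Up to a positive factor,
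\[
\mathsf S(b)=\sum_iz_i(1\{U_i\le\tilde F_i(z_i'b)\}-u)
\]
is a subgradient of the QR objective at $b$.

We have $\tilde F_i(0)=u+r_i(u)$ and $\tilde F_i'=f_i(\tilde F_i)/f_1(u)$. By Condition H, for $|y|\le c\bar u$,
\begin{equation}\label{eq:taylor}
\tilde F_i'(y)\ge\frac1{2K},\qquad
|\tilde F_i(y)-\tilde F_i(0)-w_i(u)y|\le\frac{C|y|(\eta+|y|)}{\bar u}.
\end{equation}

Let $b^*=H(u_0)^{-1}B(u_0)$. Gaussian tail bounds give, w.h.p.,
\begin{equation}\label{eq:gauss}
|z_i'b^*|\le C\|z_i\|\sqrt{L\bar u},\qquad \|b^*\|\le C\sqrt{mL\bar u},\qquad \|B(u)-B(u_0)\|\le C\sqrt{mL\Delta_*}.
\end{equation}
So \eqref{eq:taylor} applies at $y=z_i'b$ whenever $\|b-b^*\|\le\rho$. By \eqref{eq:lip}, \eqref{eq:taylor} and \eqref{eq:gauss},
\[
\tilde F_i(z_i'b^*)=\tau_i^*(u_0)+(p_i-u_0)+O(\|z_i\|\sqrt{L\Delta_*}+n^{-2}).
\]
By \eqref{eq:slope}, $\tau_i(p_i)=\tau_i(u_0)+(p_i-u_0)+O(\|z_i\|\sqrt{L\Delta_*})$. Lemma \ref{lem:accuracy} now gives
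\[
|\tilde F_i(z_i'b^*)-\tau_i(p_i)|\le d_i:=C\|z_i\|\sqrt{L\Delta_*}+Cn^{-2}+K\sum_{I\ni u_0}|z_i'e_I| .
\]
The $d_i$ are $\FF_{k_*}$-measurable. For every node $I$ of level $k$, the bound $\Sigma_I\preceq2\Delta_kI_m$ and Lemma \ref{lem:accuracy} give $\sum_{S_I}d_i^2\le C\Delta_k\rho_1^2$. Hence
\begin{equation}\label{eq:d}
\sup_{v\in S^{m-1}}\sum_{i\in S_I}|z_i'v|\,d_i/\Delta_k\le C\rho_1 .
\end{equation}

Let $\mathcal A=\{i:|V_i-p_i|\le4d_i\}$. Recall that $U_i=\tau_i(V_i)$ and that $\tau_i$ has slopes in $[1/2,2]$. For $i\notin\mathcal A$, the difference $U_i-\tilde F_i(z_i'b^*)$ therefore has the sign of $V_i-p_i$ and at most three times its size. With \eqref{eq:taylor}, this gives, for every $v\in S^{m-1}$,
\begin{equation}\label{eq:three}
v'\mathsf S(b^*+\rho v)\ge\mathsf C(v)-\Big\|\sum_iz_i(1\{V_i\le p_i\}-u)\Big\|-2\Lambda_z(\mathcal A),
\end{equation}
where
\[
\mathsf C(v)=\sum_i|z_i'v|\,1\Big\{0<\sgn(z_i'v)(V_i-p_i)<\frac{\rho|z_i'v|}{6K}\Big\}.
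\]
We bound the three terms of \eqref{eq:three} in turn.

\textbf{Step 2} (The score term). The sum inside the norm equals
\[
W(u_0)+\sum_iz_i(p_i-u)+\sum_iz_i\big(1\{u_0<V_i\le p_i\}-(p_i-u_0)\big).
\]
The first term is $O(\rho_1)$ by Lemma \ref{lem:accuracy}. The second has norm at most $\nu+1/n$. The third involves the four nodes of level $k_*$ to the right of $u_0$ and the three sets $D_{I'}$ between them. These three sets contribute $O(\rho_0)$.

For each of the four nodes $I$, let $c_i=|I\cap(0,p_i]|/\Delta_*$. Given $\FF_{k_*}$, the indicators $1\{V_i\le p_i\}$, $i\in S_I$, are independent with means $c_i$. By Lemma \ref{lem:tools}(b) and \eqref{eq:vector}, w.h.p.
\[
\sum_{S_I}z_i1\{V_i\le p_i\}=\Delta_*\sum_{i\le n}c_iz_i+O(\sqrt{mL\Delta_*}).
\]
The numbers $\Delta_*c_i$ add up to $p_i-u_0$ over the four nodes. So the norm in \eqref{eq:three} is at most $\nu+C\rho_1$.

\textbf{Step 3} (The set $\mathcal A$). Let $E_k=\{i:|V_i-u_0|\le8\Delta_k\}$, so that $E_0$ contains every index. Each $E_k$ is covered by a bounded number of sets $S_I$ of level $k$ and a bounded number of sets $D_{I'}$. The latter contribute $O(\rho_0)$ to $\Lambda_z$.

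Suppose that $k<k_*$ and $i\in E_k\setminus E_{k+1}$. Then $|V_i-p_i|\ge2\Delta_k$, and so $1\{i\in\mathcal A\}\le2d_i/\Delta_k$. By \eqref{eq:d}, $\Lambda_z(\mathcal A\cap(E_k\setminus E_{k+1}))\le C\rho_1$.

For a node $I$ of level $k_*$, the events $\{i\in\mathcal A\}$, $i\in S_I$, are independent given $\FF_{k_*}$, with probabilities at most $8d_i/\Delta_*$. Lemma \ref{lem:tools}(b) and \eqref{eq:d} give $\Lambda_z(\mathcal A\cap E_{k_*})\le C\rho_1$ w.h.p. Summing over levels, $\Lambda_z(\mathcal A)\le CL\rho_1$.

\textbf{Step 4} (The curvature term). We use both bounds in Lemma \ref{lem:tools}(a), as in the sampling arguments of Bourgain, Lindenstrauss and Milman \cite{BLM}. Let $t$ run over the powers of two in $[1/(4\sqrt n),\sqrt\lambda]$. Put $n_t(v)=\#\{i:|z_i'v|\ge t\}$ and
\[
N_t(v)=\#\Big\{i:\ |z_i'v|\ge t/2,\ \ 0<\sgn(z_i'v)(V_i-p_i)<\frac{\rho t}{12K}\Big\}.
\]
Then $\mathsf C(v)\ge\frac14\sum_ttN_t(v)$. The indices with $|z_i'v|\ge1/(2\sqrt n)$ carry at least $3/4$ of $\sum_i(z_i'v)^2=1$, so $\sum_tt^2n_t(v)\ge3/16$.

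Let $\tilde v\in\mathcal N_{t/4}$ approximate $v$, and let $E=\{i:|z_i'\tilde v|\ge3t/4\}$. Then $|E|\ge n_t(v)$. On $E$, $|z_i'v|\ge t/2$ and $z_i'v$ has the sign of $z_i'\tilde v$. Thus $N_t(v)\ge\sum_{i\in E}1\{V_i\in A_i\}$ for intervals $A_i\subset(0,1)$ of length $\rho t/(12K)$ that depend on $v$ only through $\tilde v$.

Lemma \ref{lem:cells}(b), Markov's inequality and a union bound over the net give, w.h.p. and for all $v$ and $t$,
\[
N_t(v)\ge c\rho t\,n_t(v)-CL\min(\lambda/t^2,m).
\]
Since $\sum_t\min(\lambda/t,mt)\le C\sqrt{m\lambda}$, we obtain $\mathsf C(v)\ge c\rho-C\rho_0$. The constants here do not depend on $C_3$.

\textbf{Step 5} (Conclusion). By Steps 2--4, the right side of \eqref{eq:three} is at least $c\rho-C\rho_n$ for all $v\in S^{m-1}$. This is positive when $C_3$ is large. By convexity, every minimizer satisfies $\|\hat b(u)-b^*\|\le\rho$. Finally, by \eqref{eq:lip} and \eqref{eq:gauss},
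\[
\|H(u)\hat b(u)-B(u)\|\le K\rho+\|H(u)-H(u_0)\|\,\|b^*\|+\|B(u_0)-B(u)\|\le K\rho+C\sqrt{mL\Delta_*}.
\]
This is at most $C_*\rho_n$. The total failure probability is $O(n^5\delta)$, which is at most $n^{-A}$.\qed

\section{Proofs of Theorems \ref{thm:series}--\ref{thm:bands}}

\begin{proof}[Proof of Theorem \ref{thm:series}]
We apply Theorem \ref{thm:main} conditionally on $(X_i)_{i\le n}$. The derivative of $f_i(u)^2$ is $2f'_{Y|X}(Q(u,X_i)|X_i)$, which is bounded. So the $f_i$ are Lipschitz, bounded, and bounded away from zero on a fixed open interval $\mathcal V$ containing the convex hull of $\UU$. This gives H.1, H.2 and the first part of H.3. By S.4, $\eta=O(m^{-\kappa})\to0$.

The population first-order condition is $E[Z_ir_i(u)]=0$. Subtract it at two indices $u$ and $v$, and multiply by $\beta(u)-\beta(v)$. The density is bounded below between the two fitted values, so
\[
\|\beta(u)-\beta(v)\|^2\le C|u-v|\,\|\beta(u)-\beta(v)\| .
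\]
Hence $r_i$ is $C\zeta_m$-Lipschitz, and H.3 holds for large $n$.

Apply the scalar and matrix Bernstein inequalities on an $n^{-3}$-net of $\UU$. They give
\begin{equation}\label{eq:design}
\nu\lesssim_Pm^{-\kappa}\sqrt{mL}+n^{-1},\qquad
\|\hat\Sigma-E\hat\Sigma\|+\sup_{u\in\UU}\|J_n(u)-J(u)\|\lesssim_P\zeta_m\sqrt{L/n}.
\end{equation}
In particular $\lambda\lesssim_P\zeta_m^2/n$, and every $u\in\UU$ is admissible with probability tending to one. When $\hat\Sigma$ is singular, take $B$ independent of the data. The conditional law of $B$ does not depend on the design, so $B$ is independent of it.

Theorem \ref{thm:main} gives the assertion with $J_n$ in place of $J$. Since $E\sup_u\|B(u)\|^2\le Cm$, replacing $J_n$ by $J$ costs $O_P(\zeta_m\sqrt{mL/n})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pivotal}]
Put $s=\zeta_m\sqrt{L/n}+m^{-\kappa}$. Theorem \ref{thm:series} and Gaussian tail bounds on a polynomial grid give
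\[
\sup_u\sqrt n\|\hat\beta(u)-\beta(u)\|\lesssim_P\sqrt m,\qquad
\sup_u\max_i|Z_i'\hat\beta(u)-Q_i(u)|\lesssim_Ps .
\]

Condition on the design. Consider the functions $(v'Z_i)(1\{Y_i\le Z_i'\beta\}-1\{U_i\le u\})$ with $\|v\|=1$, $u\in\UU$ and $\max_i|Z_i'\beta-Q_i(u)|\le Cs$. They are bounded by $\zeta_m$ and have average second moments $O(s)$. They are built from VC classes of index $O(m)$, so their uniform entropy at relative radius $t$ is $O(m\log(2/t))$.

For such a class and independent observations, the maximal inequality of BCCF (Supplement, ``Maximal Inequalities'', third inequality) bounds the centered empirical process by $O_P(\sqrt{msL}+m\zeta_mL/\sqrt n)$. Almost surely no fit interpolates more than $m$ observations, so
\[
\Big\|n^{-1/2}\sum_iZ_i(1\{Y_i\le Z_i'\hat\beta(u)\}-u)\Big\|\le m\zeta_m/\sqrt n .
\]
Hence, uniformly in $u$,
\[
n^{-1/2}\sum_iZ_i\{F_i(Z_i'\hat\beta(u))-u\}=\mathbb U(u)+O_P(\sqrt{msL}+m\zeta_mL/\sqrt n).
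\]
By Taylor's theorem and \eqref{eq:design}, the left side is $J(u)\sqrt n(\hat\beta(u)-\beta(u))+O_P(\nu+\sqrt m\,s)$. When $m^2\zeta_m^2L^3=o(n)$, all remainders are $O_P(\sqrt{msL})$, which is the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $X$ take the values $j=1,\dots,m$, with probability $p_j=\zeta_m^{-2}$ for $j<m$ and the remaining mass on $m$. Let $Z(j)$ be $p_j^{-1/2}$ times the $j$-th basis vector, and let $Y=U$. Condition S holds, with $J=I_m$.

Put $N=n/\zeta_m^2\to\infty$, and let $N_j$ be the size of cell $j<m$. Coordinate $j$ of $\sqrt n(\hat\beta(u)-\beta(u))$ is $\sqrt N$ times the error of the sample $u$-quantile in that cell. For distinct $j,l<m$, both $E(-1)^{N_j}=(1-2p_1)^n$ and $E(-1)^{N_j+N_l}=(1-4p_1)^n$ tend to zero. Also $P(N_j\notin[N/2,2N])\to0$. So, with probability tending to one, at least $m/4$ cells of each parity have sizes in $[N/2,2N]$. Condition on such a design. The cells are then independent.

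In each of these even cells, the sample quantile jumps at $u=1/2$ by a uniform spacing. The spacing exceeds $1/(4N)$ with probability at least $1/2$. So the process has a jump of norm at least $c\sqrt{m/N}$ with probability tending to one. This proves the first bound.

Now take one of the odd cells, of size $2k-1$. Its median $t$ is at most $1/2-N^{-1/2}$ with probability bounded away from zero. Given such a $t$, the number of observations below $1/2$ is $k$ plus a binomial variable with parameters $k-1$ and $(1/2-t)/(1-t)$. Its variance is at least $c\sqrt N$, so its largest point probability is $O(N^{-1/4})$. With probability at least $1/2$, it therefore differs from any prescribed value by at least $cN^{1/4}$.

Coordinate $j$ of $\mathbb U(1/2)$ is $N^{-1/2}$ times the difference between $N_j/2$ and this count. So coordinate $j$ of the remainder exceeds $cN^{-1/4}$ in absolute value with probability bounded away from zero. The law of large numbers gives the second bound.
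\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bands}]
Below, $\varepsilon'>0$ is a small constant. BCCF (Supplement, ``Estimation of Matrices'') show that
\[
\sup_u\|\hat J(u)-J(u)\|\lesssim_P\sqrt{m\zeta_m^2L/(nh)}+m^{-\kappa}+h
\]
under Condition S, when $h\to0$, $m\zeta_m^2L^2=o(nh)$ and $m^{-\kappa}L\to0$. Using the net adds $O(1/n)$, because $J$ is Lipschitz. So this error is $o_P(n^{-\varepsilon'})$.

Let $q(u,w)$ be the unit vector in the direction of $\hat\Sigma^{1/2}J^{-1}(u)\ell(w)$, and define $\hat q$ in the same way from $\hat J$. Then $\sup_{\mathcal I}\|\hat q-q\|=o_P(n^{-\varepsilon'})$. Put
\[
\mathsf V(B)=\sup_{\mathcal I}|q(u,w)'B(u)|/\sqrt{\bar u}.
\]
With probability tending to one, $q$ and $\hat q$ have Lipschitz constants $n^{O(1)}$ on each of at most $n$ pieces of $\mathcal I$. Gaussian bounds on a polynomial net then give two estimates. First, the mean of $\mathsf V(B)$ given the design is $O(\sqrt L)$. Second, the simulated supremum differs from $\mathsf V(B^*)$ by $o_P(n^{-\varepsilon'}\sqrt L)$.

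By Theorem \ref{thm:series} and Condition U, the maximal $t$-statistic differs from $\mathsf V(B)$ by $o_P(n^{-\varepsilon'}\sqrt L)$ as well. The law of $\mathsf V(B^*)$ given the data equals the law of $\mathsf V(B)$ given the design. The supremum $\mathsf V$ of the absolute value of a centered Gaussian process with unit variances satisfies $\sup_xP(|\mathsf V-x|\le t)\le4t(E\mathsf V+1)$; see \cite{CCK}. Errors of size $n^{-\varepsilon'}\sqrt L$ therefore change these conditional distribution functions by $o_P(1)$, uniformly in $x$. The coverage statement follows.
\end{proof}

\end{document}
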